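# Does Every Input Suffer the Curse of Depth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Curse of Depth* (Sun et al., 2025) attributes the weakness of deep Transformer layers to the growth of residual variance under Pre-Layer Normalization (Pre-LN). Analyses of this growth at initialization fix the input before drawing the weights. We ask whether a single random network has growing variance on all of its inputs at once. For wide causal Transformers, at the first token position, the answer depends on the feed-forward block. With ReLU blocks, the variance of every input grows linearly in depth. With gated blocks such as SwiGLU, exponentially many nearly orthogonal inputs escape: their variance stays at its initial value, and the last layer rotates them as much as the first. We compute their variance profiles and angular distances exactly in the wide limit. These inputs also distinguish the exponent of LayerNorm Scaling. Among the factors $\ell^{-\gamma}$, the choice $1/\sqrt{\ell}$ is the mildest that keeps the bulk of the Jacobian polynomial in depth on all trajectories bounded away from the origin.

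## 1 Introduction

A Pre-LN block sees only the direction of the residual stream. As the stream grows, an update of fixed size turns it less and less. Sun et al. (2025) use this mechanism to explain why deep layers of language models have similar representations and can be pruned. Their Lemma 3.2 states that the variance grows at least linearly when hidden states and weights are independent Gaussians. Their remedy, LayerNorm Scaling (LNS), multiplies the normalized input of layer $\ell$ by $1/\sqrt{\ell}$.

Inputs need not be independent of the weights, however. Embeddings and soft prompts are optimized, and adversarial inputs are chosen with the model in hand. We therefore ask: **is variance growth a property of the network, or can the right input avoid it at every layer?** The analysis of Sun et al. uses ReLU blocks, whereas their LLaMA experiments use SwiGLU. The two choices give opposite answers.

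**ReLU Blocks Curse Every Input.** With ReLU blocks, the variance is $\Theta(\ell)$ simultaneously for all inputs (Theorem 2.2). The number of input coordinates tends to infinity while the depth stays fixed, yet no choice of them prevents the growth.

**Gated Blocks Let Inputs Escape.** With gated blocks, some inputs have variance $1+o(1)$ after every layer (Theorems 2.4 and 2.5). Their angular distances between layers $\ell$ and $\ell+n$ do not depend on $\ell$. There are enough of them to fill an exponentially large embedding table.

**Why the Square Root in LNS Matters.** On a fixed input, the mean-square Jacobian gain is at most polynomial with or without LNS. Escaping inputs separate the two schemes and make $1/2$ a critical exponent (Theorem 3.1).

| Architecture | Variance, fixed input | Variance, chosen input | Gain, fixed input | Worst-case gain |
|---|---|---|---|---|
| ReLU, Pre-LN | $\Theta(\ell)$ | always $\Theta(\ell)$ | $L^{O(1)}$ | $L^{O(1)}$ |
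| Gated, Pre-LN | $\Theta(\ell)$ | can be $\Theta(1)$ | $L^{O(1)}$ | $e^{\Theta(L)}$ |
| Gated, LNS | $\Theta(\log\ell)$ | can be $\Theta(1)$ | $(\log L)^{O(1)}$ | $L^{\Theta(1)}$ |

*Table 1: Results for $L$ layers. The gain is defined in Section 3.*

## 2 Analysis of Variance Growth over All Inputs

**Preliminaries.** On each $\mathbb R^n$, write $\langle x,y\rangle=\frac1n\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. We call $\|x\|^2$ the variance of $x$, and reserve $|x|$ for the Euclidean norm. An *input* is a vector $x_0\in\mathbb R^d$ with $\|x_0\|=1$.

We follow the first position of a causal Transformer. This position attends only to itself, so softmax attention reduces exactly to the value and output projections. Layer $\ell\in\{1,\dots,L\}$ consists of sublayers $k=2\ell-2$ and $k=2\ell-1$. With $u_k=x_k/\|x_k\|$ and $\tau_\ell=\ell^{-\gamma}$, the updates are

$$
x_{k+1}=x_k+\begin{cases}
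W_kV_k\,\tau_\ell u_k, & k\text{ even (attention)},\\
W_k\,(V_k\tau_\ell u_k)_+, & k\text{ odd (ReLU block)},\\
W_k\big[\varphi(G_k\tau_\ell u_k)\odot V_k\tau_\ell u_k\big], & k\text{ odd (gated block)}.
\end{cases}\tag{1}
$$

Here $\gamma=0$ is Pre-LN and $\gamma=1/2$ is LNS. If $x_k=0$, then $u_k$ may be any vector of variance one. The gate $\varphi$ is Lipschitz, piecewise $C^1$, and not identically zero. This covers SwiGLU, GeGLU, ReGLU and bilinear blocks (Shazeer, 2020).

**Assumption 2.1.** All weights are independent centered Gaussians with variance $1/\text{fan-in}$. The hidden width is $d$ in attention and $\mu d$ in feed-forward blocks, with $\mu>0$ fixed.

"With high probability" means with probability tending to one as $d\to\infty$, for any fixed $L$. Unless stated otherwise, constants $c,C>0$ depend only on $\mu$ and $\varphi$. In particular, they do not depend on the depth.

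### 2.1 ReLU Transformers

**Theorem 2.2.** *Consider Pre-LN with ReLU blocks and $\mu>2$. With high probability, every input satisfies*

$$
ck-C\le\|x_k\|^2\le C(k+1)\qquad\text{for all }k\le2L.
$$

The usual choice $\mu=4$ is included. The residual branches are uniformly bounded with high probability, so layer $\ell$ turns every input by an angle $O(\ell^{-1/2})$.

The proof, in Appendix A.1, replaces the weight matrices by Gaussian vectors. We then split the state into the part spanned by the vectors of later layers and the remainder. The share of the first part can never increase, and ReLU blocks force it to decrease for as long as the variance is held down. Once this share falls below one half, linear growth follows.

### 2.2 Gated Transformers

Attention and gated sublayers both have the form

$$
x^+=x+WD(u)Vu,\tag{2}
$$

where the diagonal matrix $D(u)$ does not involve $V$ or $W$. ReLU lacks this property, because its gate $\mathbf 1[Vu>0]$ reads $V$ itself.

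For fixed $u$, the diagonal entries of $D(u)$ are independent copies of a variable $\mathsf D$. For attention, $\mathsf D=\tau_\ell$ and the width ratio is $\nu=1$. For a gated block, $\mathsf D=\tau_\ell\varphi(\tau_\ell\mathsf N)$ with $\mathsf N\sim N(0,1)$, and $\nu=\mu$. Given $\kappa\in(0,1)$, put $\bar\kappa=\kappa(1-\kappa)$ and

$$
n(w)=\nu\,\mathbb E\frac{\bar\kappa\mathsf D^2}{\nu w+\bar\kappa\mathsf D^2},\qquad s(w)=\frac{w\,n(w)}{\bar\kappa}\le\mathbb E\mathsf D^2 .
$$

**Lemma 2.3.** *For each $v>0$ there is a unique $w=T_\kappa(v)>0$ such that*

$$
w-v=s(w)\big(n(w)-(2\kappa-1)\big).\tag{3}
$$

*The map $T_\kappa(v)$ is increasing in $v$ and continuous in $(v,\kappa)$. If $\kappa>1/2$, then $T_\kappa(v)$ lies between $v$ and*

$$
v^*=\inf\{w>0:n(w)\le2\kappa-1\}\le\frac{\bar\kappa\,\mathbb E\mathsf D^2}{2\kappa-1},
$$

*strictly so unless $v=v^*$.*

A fixed input follows $v\mapsto v+\mathbb E\mathsf D^2$, which is the limit $\kappa\to0$. Chosen inputs realize the whole family.

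**Theorem 2.4.** *Consider gated blocks with $\gamma\ge0$. Fix $1>\kappa_0\ge\dots\ge\kappa_{2L-1}>0$ and $\delta>0$. Set $v_0=1$ and, using the data of sublayer $k$, define*

$$
v_{k+1}=T_{\kappa_k}(v_k),\qquad
\rho_k=\Big(1-\frac{n(v_{k+1})}{\kappa_k\,(1-\kappa_k+n(v_{k+1}))}\Big)^{1/2}\in(0,1).
$$

*With high probability there are $e^{\Omega(d)}$ inputs, with pairwise inner products in $[-\delta,\delta]$, each of which satisfies*

$$
\big|\|x_k\|^2-v_k\big|\le\delta,\qquad
\big|\langle u_j,u_k\rangle-\rho_j\cdots\rho_{k-1}\big|\le\delta\qquad(0\le j<k\le2L).\tag{4}
$$

*The constant in $\Omega(d)$ may depend on all the fixed parameters.*

For Pre-LN with constant $\kappa$, recursion (3) gives linear growth when $\kappa<1/2$, growth of order $\sqrt\ell$ when $\kappa=1/2$, and bounded variance when $\kappa>1/2$. The last regime answers our question.

**Theorem 2.5.** *Consider Pre-LN with gated blocks.*

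*(a) There is $\rho=\rho(\mu,\varphi)\in(0,1)$ with the following property. For every $L$ and $\delta>0$, with high probability, $e^{\Omega(d)}$ inputs with pairwise inner products in $[-\delta,\delta]$ satisfy*

$$
\big|\|x_{2\ell}\|^2-1\big|\le\delta,\qquad
\big|\langle u_{2\ell},u_{2\ell+2n}\rangle-\rho^n\big|\le\delta\qquad(0\le\ell\le\ell+n\le L).
$$

*(b) Let $d\ge C$ and let $L$ be arbitrary. With probability at least $1-d^{-L}$, the weights can be changed by at most $4\sqrt{\log d}/d$ standard deviations, in root mean square, so that some input satisfies $c\le\|x_k\|^2\le C$ for all $k\le2L$.*

On the inputs in (a), the angular distance plotted by Sun et al. is approximately $\frac1\pi\arccos\rho^n$ from every starting layer. Part (b) permits any relation between depth and width, at the price of a small change of the weights. The proofs are in Appendices A.2–A.4.

## 3 LayerNorm Scaling in the Worst Case

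Let $J=\partial x_{2L}/\partial x_0$, computed by the chain rule with either one-sided derivative at a kink. A standard measure of gradient amplification is the mean square of its singular values $s_i(J)$ (Doshi et al., 2023). A chosen input can inflate a few singular values by aligning with individual neurons. We exclude this effect by defining the *bulk gain*

$$
\Gamma_M(J)=\frac1d\sum_{i=1}^d\min\{s_i(J)^2,M\},
$$

where the cutoff $M$ is large but independent of $d$. Normalization is singular at the origin, so we let $\Gamma_M^*$ be the supremum of $\Gamma_M(J)$ over inputs with $\|x_k\|^2\ge1/2$ for all $k$.

**Theorem 3.1.** *Let $\gamma\ge0$ and $H_L=\sum_{\ell\le L}\ell^{-2\gamma}$. For every $L$ and every sufficiently large fixed $M$, the following hold with high probability.*

1. *For gated blocks, $e^{cH_L}\le\Gamma_M^*\le e^{CH_L}$.*
2. *For gated blocks and any fixed input, $\Gamma_M(J)\le(1+H_L)^C$.*
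3. *For Pre-LN with ReLU blocks and $\mu>2$, $\Gamma_M^*\le(1+L)^C$.*

Thus the worst-case gain of a gated network is $\exp\Theta(L^{1-2\gamma})$ for $\gamma<1/2$, polynomial for $\gamma=1/2$, and bounded for $\gamma>1/2$. A fixed input never reveals the superpolynomial regime. In a ReLU network, variance growth is unavoidable and already keeps the gain polynomial. The proof is in Appendix A.5.

## 4 Related Work

**Variance Growth in Normalized Networks.** Growth of the residual stream at initialization was analyzed by De and Smith (2020), Xiong et al. (2020) and Kedia et al. (2024). Takase et al. (2023) related small variance to gradient explosion, and Sun et al. (2025) related large variance to ineffective layers. Doshi et al. (2023) and Alekseev (2026) derived power laws for the mean-square Jacobian. These calculations concern inputs independent of the weights. The stability bounds of Emadi (2026) and Gu et al. (2026) hold for all inputs, but are upper bounds in terms of weight norms and do not force the variance to grow.

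**Chosen Inputs to Random Networks.** Bartlett et al. (2021) and Montanari and Wu (2022) find small perturbations that flip a scalar output. Closest to our ReLU argument are Maillard et al. (2023) and Stojnic (2024), who apply Gaussian comparison (Gordon, 1985; Thrampoulidis et al., 2015) to injectivity of ReLU networks. Our additional ingredient is a monotone quantity that controls the comparison problem at arbitrary depth.

**Exceptional Trajectories.** Products of random linear maps have exceptional directions, described by the Lyapunov spectrum (Newman, 1986). Theorem 2.4 is a nonlinear counterpart. Exceptionally fast points of stochastic flows were found by Cranston et al. (1999). We use the two-replica method familiar from directed polymers (Bolthausen, 1989), and amplify its success probability by concentration, as in Frieze (1990).

## 5 Conclusion

ReLU and gated Transformers have the same order of variance growth on a fixed input, but differ when the input is chosen. With ReLU blocks, linear growth is a property of the network. With gated blocks, the embedding alone can keep every layer equally active. On such inputs the bulk of the Jacobian grows exponentially, and LNS is the mildest power-law scaling that makes this growth polynomial.

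## A Proofs of the Theorems

We use throughout that all weight matrices have operator norm at most $C$ with high probability.

### A.1 Proof of Theorem 2.2

We first solve a deterministic problem and then reduce the network to it.

**Lemma A.1.** *Let $(g_k,h_k)_k$ be an orthonormal family in a Hilbert space, and let $0<c_0<1$. Suppose that $x_k=r_ku_k$ with $r_k\ge0$, $\|u_k\|=1$ and $r_0=1$, and that*

$$
x_{k+1}=x_k+s_kg_k+y_k,\qquad\beta_k:=\langle h_k,u_k\rangle\ge0,
$$

*where*

$$
\begin{aligned}
&1-\beta_k\le s_k\le2, &&\|y_k\|\le s_k\beta_k &&(k\text{ even}),\\
&c_0\le s_k\le2, &&\|y_k\|\le s_k\beta_k(1-c_0\beta_k) &&(k\text{ odd}).
\end{aligned}\tag{5}
$$

*Then $ck-C<r_k^2<C(k+1)$, with constants depending only on $c_0$.*

*Proof.* Note that $|r_{k+1}-r_k|\le4$. Let $Q_k$ project onto $\operatorname{span}\{g_j,h_j:j\ge k\}$, and define

$$
\Phi_k=1-\|Q_ku_k\|^2,\qquad N_k^\lambda=r_k^2\big(\Phi_k-\lambda(1-\Phi_k)\big).
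$$

Within one step we drop the index $k$. Put $Q=Q_{k+1}$, $\alpha=\langle g_k,u\rangle$, $a=r\alpha$, $b=r\beta$ and $q=\|Qu\|$, so that $1-\Phi=q^2+\alpha^2+\beta^2$. For $\tilde x=x_k+sg_k$,

$$
A:=\|(I-Q)\tilde x\|^2=r^2\Phi+(a+s)^2+b^2,\qquad B:=\|Q\tilde x\|^2=r^2q^2 .
$$

**Step 1: $\Phi_k$ is nondecreasing.** Cauchy–Schwarz for the vectors $(r\sqrt\Phi,\,a+s,\,b)$ and $(q,\,\beta,\,-\alpha)$ gives

$$
\sqrt{A(1-\Phi)}\ge\sqrt{B\Phi}+s\beta.\tag{6}
$$

The function $x\mapsto\sqrt{1-\Phi}\,\|(I-Q)x\|-\sqrt\Phi\,\|Qx\|$ is 1-Lipschitz. Therefore

$$
r_{k+1}\Big(\sqrt{\Phi_{k+1}(1-\Phi)}-\sqrt{(1-\Phi_{k+1})\Phi}\Big)
\ge\sqrt{A(1-\Phi)}-\sqrt{B\Phi}-\|y\|\ge s\beta-\|y\|\ge0.\tag{7}
$$

This proves the claim when $r_{k+1}>0$. If $r_{k+1}=0$, then $\sqrt{A+B}=\|y\|\le\sqrt{A(1-\Phi)}$. Were $\Phi>0$, this would force $A=0$, hence $r=s=0$, hence $\beta=1$ by (5), contradicting $\Phi>0$. So $\Phi=0$, and the claim holds again.

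**Step 2: layers starting at radius at most $R$.** We claim that, for some $C_1=C_1(R,c_0)$, each such layer satisfies

$$
\Delta N^1+C_1\Delta\Phi\ge c_0^2/2.\tag{8}
$$

Suppose first that $\Phi$ is constant over the layer. In the odd step, (7) and (5) force $\beta=0$, $y=0$, and equality in (6).

If $0<\Phi<1$, then $(r\sqrt\Phi,a+s,0)$ is a multiple of $(q,0,-\alpha)$. The second coordinate gives $r\alpha=-s\ne0$. The third then forces the multiple to be zero, which contradicts the first. Hence $\Phi\in\{0,1\}$.

If $\Phi=1$, then $\alpha=\beta=0$ in both steps, and each adds $s^2$ to $N^1=r^2$.

If $\Phi=0$, then $\|(I-Q)y\|=\sqrt A\ge s\beta\ge\|y\|$ in both steps. Thus $Qy=0$ and $r_{k+1}^2=r^2-a^2-b^2$. In the odd step $A=0$, so $a=-s$. Since $N^1=-r^2$, this case also gives $\Delta N^1\ge c_0^2$.

The constraints on one layer are closed conditions on finitely many bounded numbers: its scalars, and the inner products of its vectors and their projections. These configurations form a compact set. We have shown that $\Delta\Phi>0$ on the compact subset where $\Delta N^1\le c_0^2/2$. So $\Delta\Phi$ is bounded away from zero there, and (8) follows.

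**Step 3: large radius.** Let $1\le\lambda\le2$ and $\varrho^2=\Phi+\lambda^2(1-\Phi)\ge1$. Expanding the squares gives

$$
N_{k+1}^\lambda\ge A-\lambda B-2\sqrt{A+\lambda^2B}\,\|y\|-\lambda\|y\|^2.
$$

Now $A+\lambda^2B\le r^2\varrho^2+2as+s^2$ and $\|y\|\le2b/r$. Hence

$$
N_{k+1}^\lambda-N_k^\lambda\ge(a+s)^2+\lambda a^2+(1+\lambda)b^2-2\varrho sb+2r(s\beta-\|y\|)-\frac{C(1+a^2+b^2)}{r^2}.
$$

Complete the squares in $a$ and $b$. For large $r$ they absorb the quadratic error terms, leaving

$$
N_{k+1}^\lambda-N_k^\lambda\ge\frac{\lambda-1}{\lambda+1}\big(\Phi-\lambda(1-\Phi)\big)s^2+\Big(b-\frac{\varrho s}{1+\lambda}\Big)^2+2r(s\beta-\|y\|)-\frac C{r^2}.\tag{9}
$$

Take $\lambda=1$. In an odd step, the two middle terms sum to at least $(b-s/2)^2+2c_0^2b^2/r\ge c/r$. We can therefore fix $R$ so that every layer starting at radius $r>R$ increases $N^1$ by at least $c/r$.

**Step 4: the lower bound.** Since $r_{2\ell}\le1+8\ell$, Steps 1–3 show that layer $\ell$ increases $N^1+C_1\Phi$ by at least $c/\ell$. Thus

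$$
r_{2\ell}^2\ge N_{2\ell}^1\ge c\log\ell-C.
$$

Choose $\ell_0=\ell_0(c_0)$ so that the right side is at least one. From that layer on, $2\Phi-1\ge\delta_0:=(1+8\ell_0)^{-2}$.

Now apply (9) with $\lambda=1+\delta_0$. Each sufficiently late step adds at least $\delta_0^2s^2/6-C/r^2$ to $N^\lambda$. By the logarithmic bound, every layer beyond some $\ell_1(c_0)$ adds a positive constant. Since $r_k^2\ge N_k^\lambda$, the lower bound follows.

**Step 5: the upper bound.** Put $B_k=\|Q_kx_k\|^2$. Then

$$
B_{k+1}\le(\sqrt B+s\beta)^2\le B_k-\tfrac12(a^2+b^2)+12,
$$

so $\sum_{j<k}(a_j^2+b_j^2)\le2+24k$. Also $r_{k+1}^2\le r_k^2+C(1+a^2+b^2)$. Summing proves the upper bound. ∎

**Lemma A.2.** *Let $\mathcal S$ be compact, let $p_j,q_j$ be continuous vector-valued functions on $\mathcal S$, and let $X_1,\dots,X_N$ be independent standard Gaussian matrices. For independent standard Gaussian vectors $g_j,h_j$,*

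$$
\mathbb P\big(\exists\xi\ \forall j:\ X_jp_j(\xi)=q_j(\xi)\big)\le2^N\,\mathbb P\big(\exists\xi\ \forall j:\ \big|q_j(\xi)-|p_j(\xi)|g_j\big|\le h_j^\top p_j(\xi)\big).
$$

*Proof.* Replace one matrix at a time, conditioning on the rest and absorbing their constraints into $\mathcal S$. It then suffices to treat $N=1$.

Gordon's theorem (1985) compares two centered Gaussian processes indexed by $(\xi,e)$. Suppose their covariances agree when $\xi=\xi'$, and the first has the larger covariance otherwise. Then, after subtracting a common deterministic function, the first has the stochastically larger $\min_\xi\max_e$.

Apply this to $e^\top Xp+|p|\mathsf N$ and $|p|\,g^\top e-h^\top p$, where $|e|=1$, subtracting $e^\top q$. The covariance difference is $(1-e^\top e')(|p||p'|-p^\top p')\ge0$, as required. If $Xp=q$ is solvable and the independent normal $\mathsf N$ is nonpositive, the first min–max is nonpositive. The second is nonpositive exactly on the stated event. ∎

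*Proof of Theorem 2.2.* For some $K=K(L)$, with high probability all trajectories have $\|x_k\|,\|V_ku_k\|\le K$. Let $\mathcal S$ consist of the tuples $(r_k,u_k,z_k)_k$ with $r_0=1$, $0\le r_k\le K$, $\|u_k\|=1$ and $\|z_k\|\le K$ that violate the conclusion of Lemma A.1, for the $c_0(\mu)$ found below. This set is compact.

Put $\psi_k=z_k$ for even $k$ and $\psi_k=(z_k)_+$ for odd $k$. Let $s_k=\|\psi_k\|$ and let $\nu_k$ be the width ratio. Lemma A.2 replaces the equations $V_ku_k=z_k$ and $W_k\psi_k=x_{k+1}-x_k$ by

$$
\|z_k-\tilde g_k\|\le\varepsilon_k:=\beta_k/\sqrt{\nu_k},\qquad
\|x_{k+1}-x_k-s_kg_k\|\le\sqrt{\nu_k}\,\langle\tilde h_k,\psi_k\rangle,\tag{10}
$$

where $\beta_k=\langle h_k,u_k\rangle$. It suffices to show that, with high probability, (10) has no solution in $\mathcal S$.

Suppose otherwise. We can then choose realizations and solutions along a sequence $d\to\infty$ on which the laws of large numbers used below hold and all inner products converge. In the limit, the vectors $g_k,h_k$ are orthonormal, as is each pair $\tilde g_k,\tilde h_k$. We check (5) for this limit.

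For even $k$, we have $1-\beta\le s\le2$ and

$$
\langle z,\tilde g\rangle\ge\tfrac12(s^2+1-\beta^2)\ge s\sqrt{1-\beta^2}.
$$

Bessel's inequality gives $\langle\tilde h,z\rangle\le s\beta$, as needed.

For odd $k$, we have $|s-2^{-1/2}|\le\varepsilon\le\mu^{-1/2}$, so $c\le s\le2$. If $\varepsilon=0$, then $\langle\tilde h,z_+\rangle=0$. Otherwise we use the following inequality, valid for real $z,g,h$ and $t\ge0$:

$$
2thz_+\le t^2z_+^2+(z-g)^2+\max\{g_-^2,w_+^2\}-g^2,\qquad w=\frac{g+th}{\sqrt{1+t^2}}.\tag{11}
$$

For $z\ge0$ it follows from $2z(g+th)-(1+t^2)z^2\le w_+^2$. For $z\le0$ it follows from $2zg-z^2\le g_-^2$.

When $g,h$ are independent standard normals, $w$ is standard normal too. The last two terms of (11) therefore have total mean $-\eta(t)$, where $\eta(t)=\mathbb E\min\{g_-^2,w_+^2\}$. The event $\{-t\le g\le-t/2,\ h\ge2\}$ shows that $\eta(t)\ge ct^3$ on bounded intervals, and the law of large numbers is uniform on such intervals.

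Average (11) over the coordinates with $t=\varepsilon/s$. This gives

$$
\langle\tilde h,z_+\rangle\le s\varepsilon\Big(1-\frac{\eta(t)}{2\varepsilon^2}\Big)\le s\varepsilon(1-c\varepsilon).
$$

Thus the limit satisfies (5) and violates the conclusion of Lemma A.1, a contradiction. ∎

### A.2 Proof of Lemma 2.3

With $n=n(w)$, equation (3) reads

$$
v=\frac{w(\kappa-n)(1-\kappa+n)}{\bar\kappa}=s(w)\,(\kappa-n)\Big(1+\frac{1-\kappa}{n}\Big).\tag{12}
$$

The function $n$ is strictly decreasing and $s$ is strictly increasing. The right side of (12) is positive exactly where $n<\kappa$, and on that interval it increases continuously from $0$ to $\infty$. This gives existence, uniqueness, monotonicity and continuity.

If $v^*>0$, it is a fixed point of $T_\kappa$. Monotonicity and the sign in (3) place $T_\kappa(v)$ between $v$ and $v^*$. If $v^*=0$, then (3) gives $T_\kappa(v)<v$. The bound on $v^*$ follows from $n(w)\le\bar\kappa\,\mathbb E\mathsf D^2/w$. ∎

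### A.3 Proof of Theorem 2.4

Let $p=\kappa d$. For fixed $x$ and $D$ in (2), define

$$
R(x)=\frac{\|x^+\|^{-p}}{\mathbb E_{V,W}\|x^+\|^{-p}}.
$$

The *tilted law* is the law of $(V,W)$ reweighted by $R(x)$. We first identify this law, then bound the interaction of two inputs, and finally apply the second moment method.

Let $F_j(s)=\mathbb E\|e+sg\|^{-p}$, where $\|e\|=1$ and $g$ is standard Gaussian in a $j$-dimensional subspace containing $e$. Write $\|X\|^{-p}$ as a multiple of $\int_0^\infty\theta^{p/2-1}e^{-\theta|X|^2/2}d\theta$ and substitute $\zeta=\theta/(1+\theta s^2)$. This yields

$$
F_j(s)=\frac{(d/2)^{p/2}}{\Gamma(p/2)}\int_0^\infty\zeta^{p/2-1}e^{-d\zeta/2}(1-\zeta s^2)_+^{(j-p)/2-1}\,d\zeta.\tag{13}
$$

For large $d$ we obtain three properties.

1. $F_d$ and $F_{d-2}$ are nonincreasing, and $s^pF_d(s)$ is nondecreasing.
2. $F_{d-2}\le\frac{d-2}{d-2-p}F_d$. Indeed, $F_d/F_{d-2}$ is the mean of $1-\xi$ under a $\mathrm{Beta}(\frac p2,\frac{d-2-p}2)$ law reweighted by a decreasing function of $\xi=\zeta s^2$.
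3. $F_d(s)\le3F_d(s')$ whenever $s^2\le s'^2\le s^2+d^{-2}$. For $s^2\ge1/d$ this follows from property 1. Otherwise $F_d(s)\le1$, and Jensen's inequality gives $F_d(s')\ge(1+2/d)^{-d/2}\ge1/3$.

**Lemma A.3.** *Suppose $\|x\|^2\to v>0$ and the empirical law of the diagonal of $D$ converges, with its second moment, to the law of $\mathsf D$. Under the tilted law, in probability,*

$$
\|x^+\|^2\to w=T_\kappa(v),\qquad
\cos\angle(x,x^+)\to\Big(1-\frac{n(w)}{\kappa(1-\kappa+n(w))}\Big)^{1/2}.
$$

*Proof.* Before tilting, $x^+/\|x\|=u+Sg$, where $S=\|DZ\|/\|x\|$ and $Z=Vu$ and $g$ are independent standard Gaussians. The tilted law is a mixture over $\zeta$, in which the law of $(\zeta,S)$ is weighted by the integrand of (13). Given $(\zeta,S)$, and with $\xi=\zeta S^2$,

$$
x^+/\|x\|\sim N\big((1-\xi)u,\ S^2(1-\xi)I\big).\tag{14}
$$

The weight is nonincreasing in $S$, so only the lower tail of $S^2$ matters. By the Gärtner–Ellis theorem, $\frac1d\log\mathbb P(S^2\le y)\to-I(y)$ for $y>0$, where

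$$
I(y)=\sup_{t\ge0}\Big\{\frac\nu2\,\mathbb E\log\Big(1+\frac{t\mathsf D^2}{\nu v}\Big)-\frac{ty}2\Big\}.
$$

By Laplace's method, $(\zeta,S^2)$ concentrates on the maximizers of

$$
\kappa\log\zeta-\zeta+(1-\kappa)\log(1-\zeta y)-2I(y).
$$

This function tends to $-\infty$ at the boundary of $\{\zeta,y>0,\ \zeta y<1\}$ and at infinity. We have $I'(y)=-t/2$ for the optimal $t$. So at a maximizer,

$$
t=\frac{(1-\kappa)\zeta}{1-\zeta y}>0,\qquad\zeta=\kappa-ty,\qquad ty=\nu\,\mathbb E\frac{t\mathsf D^2}{\nu v+t\mathsf D^2}.
$$

Put $w=\bar\kappa v/t$. The third equation says $ty=n(w)=:n$. The first two give $t=(\kappa-n)(1-\kappa+n)$, which is (12). Hence the maximizer is unique, $w=T_\kappa(v)$, and $1-\xi=(1-\kappa)/(1-\kappa+n)$.

By (14), the variance ratio tends to $(1-\xi)^2+y(1-\xi)=\bar\kappa/t=w/v$. The cosine tends to $(1-\xi)\sqrt{v/w}$, which is the stated value. ∎

**Lemma A.4.** *Let $x,y$ be nonparallel vectors updated by (2), with the same $V,W$ and with fixed diagonal matrices $D,D'$. Suppose $\max_i|D'_{ii}|\le\sqrt d\,\|y\|$. For $d\ge d_0(\kappa,\nu)$,*

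$$
\mathbb E\big[R(x)R(y)\sin^{-p}\angle(x^+,y^+)\big]\le d^2\sin^{-p}\angle(x,y).
$$

*Proof.* Write $y/\|y\|=u\cos\theta+w\sin\theta$, with $w\perp u$ and $\|w\|=1$. The vectors $Z=Vu$ and $Z'=Vw$ are independent standard Gaussians. The hidden activations are $\psi=DZ$ and $\psi'=D'(Z\cos\theta+Z'\sin\theta)$.

Let $\Pi$ project onto $\psi^\perp$. Then $W\psi=\|\psi\|g$ and $W\Pi\psi'=\|\Pi\psi'\|g'$, where $g,g'$ are independent standard Gaussians, independent of $V$. Let $P$ project onto $\{u,g\}^\perp$. Since $Px^+=0$,

$$
\|y^+\|\sin\angle(x^+,y^+)\ge\|Py^+\|=\big\|\,\|y\|\sin\theta\,Pw+\|\Pi\psi'\|Pg'\big\|.
$$

Put $\Lambda=D'/\|y\|$. Using $\|Pw\|\le1$ and property 1,

$$
\mathbb E_{g'}\|Py^+\|^{-p}\le\big(\|y\|\sin\theta\,\|Pw\|\big)^{-p}F_{d-2}\big(\|\Pi\Lambda(Z'+Z\cot\theta)\|\big).\tag{15}
$$

Anderson's inequality states that shifting a centered Gaussian makes each of its seminorms stochastically larger. Conditionally on $Z$, deleting $Z\cot\theta$ therefore increases the expectation of (15) over $Z'$. This is the step that requires the gates to be independent of $V$.

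Let $\Lambda_{11}$ be an entry of largest magnitude, and let $S_-^2$ be $\|\Lambda Z'\|^2$ with its first term omitted. By eigenvalue interlacing, $\|\Pi\Lambda Z'\|$ stochastically dominates $S_-$. The omitted term is independent of $S_-$ and is at most $d^{-2}$ with probability at least $c/d$. Properties 1–3 give

$$
\mathbb E_{Z'}F_{d-2}(\|\Pi\Lambda Z'\|)\le C_\kappa\,\mathbb EF_d(S_-)\le C'_\kappa d\;\mathbb EF_d(\|\Lambda Z'\|)=C'_\kappa d\,\|y\|^p\,\mathbb E\|y^+\|^{-p}.
$$

Finally, $\|Pw\|$ depends only on the direction of the component of $g$ orthogonal to $u$, so it is independent of $\|x^+\|$. Its square has law $\mathrm{Beta}(\frac{d-2}2,\frac12)$, whence $\mathbb E\|Pw\|^{-p}=O_\kappa(1)$. Multiplying (15) by $\|x^+\|^{-p}$ and integrating proves the lemma. ∎

*Proof of Theorem 2.4.* In this proof, constants may depend on all the fixed parameters. We may assume $\delta<\min_kv_k$. Call a trajectory *good* if (4) holds with $\delta/2$ and, for each pre-activation $z=V_ku_k$ or $z=G_ku_k$ in $\mathbb R^m$,

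$$
\frac1m\sum_ie^{|z_i|}\le3.\tag{16}
$$

Let $p_k=\kappa_kd$, and define

$$
\mathcal M(x_0)=\mathbf 1_{\rm good}\prod_kR_k(x_k),
$$

where each $R_k$ is normalized conditionally on the earlier sublayers and on $G_k$.

**First moment.** The mean $\mathbb E\mathcal M(x_0)$ is the probability of a good trajectory under the successively tilted laws. The gate matrices are not tilted, so the gates satisfy the hypothesis of Lemma A.3 in probability. They also satisfy (16) with high probability, because $\mathbb Ee^{|\mathsf N|}<3$.

The tilted density of $Z=V_ku_k$ relative to its Gaussian law is nonincreasing in each $|Z_i|$. Harris's inequality says that decreasing functions of independent variables are positively correlated. So tilting only increases the probability of (16) for $Z$.

Lemma A.3 gives the variances and consecutive cosines in (4). The remaining cosines follow from the isotropy in (14). Hence $\mathbb E\mathcal M(x_0)\to1$.

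**Second moment.** Since $p_{k+1}\le p_k$, we have $\sin^{-p_{k+1}}\le\sin^{-p_k}$. On good trajectories the gates are $O(\log d)$. Applying Lemma A.4 from the last sublayer to the first gives

$$
\mathbb E\,\mathcal M(x)\mathcal M(y)\le d^{4L}\sin^{-p_0}\angle(x,y).\tag{17}
$$

Let $\pi$ be the uniform measure on inputs, and put

$$
\mathcal Z=\int\mathcal M\,d\pi,\qquad\mathcal Y=\iint_{|\langle x,y\rangle|>\delta}\mathcal M(x)\mathcal M(y)\,d\pi\,d\pi .
$$

The angle between two uniform inputs has density proportional to $\sin^{d-2}$. As $\kappa_0<1$, (17) yields $\mathbb E\mathcal Z^2\le Cd^{4L}$ and $\mathbb E\mathcal Y\le e^{-2cd}$. By the Paley–Zygmund and Markov inequalities, the event

$$
\mathcal G=\{\mathcal Z\ge1/4,\ \mathcal Y\le e^{-cd}\}
$$

has probability at least $d^{-5L}$ for large $d$. On $\mathcal G$, sample $\lfloor e^{cd/4}\rfloor$ inputs from $\mathcal M\,d\pi/\mathcal Z$. All are good. By a union bound, with positive probability all their pairwise inner products lie in $[-\delta,\delta]$.

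**Amplification.** Gaussian concentration states that a standard Gaussian vector is within distance $\sqrt{2\log(1/q)}+t$ of any set of measure at least $q$, except with probability $e^{-t^2/2}$. So with high probability the standardized weights are within Euclidean distance $\log d$ of a point of $\mathcal G$. Corresponding weight matrices then differ by $O(d^{-1/2}\log d)$ in operator norm.

Run any good input of the nearby network through both networks. Suppose the two states differ by $d^{-1/2}\operatorname{polylog}d$ in $\|\cdot\|$. The variances are bounded below, so the pre-activations differ by the same order. Each coordinate therefore differs by at most $\operatorname{polylog}d$, and by (16) all coordinates in both networks are at most $\operatorname{polylog}d$.

On that range, $(g,z)\mapsto\varphi(g)z$ has polylogarithmic Lipschitz constant. The next states thus also differ by $d^{-1/2}\operatorname{polylog}d$. By induction the trajectories differ by $o(1)$, uniformly over good inputs. This proves (4) for the original weights. ∎

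### A.4 Proof of Theorem 2.5

**(a)** Let $T^{\rm A}_\kappa$ and $T^{\rm F}_\kappa$ be the attention and feed-forward maps. At $\kappa=1/2$, equation (3) gives $T^{\rm F}_\kappa(T^{\rm A}_\kappa(1))>1$. For $\kappa$ near one, both values of $v^*$ are below one, so $T^{\rm F}_\kappa(T^{\rm A}_\kappa(1))<1$. By continuity, some $\kappa$ gives equality. Apply Theorem 2.4 with this constant $\kappa$, and set $\rho=\rho_0\rho_1$.

**(b)** Fix $\kappa>1/2$ so close to $1/2$ that both values of $v^*$ are positive. Choose $[c,C]$ containing these values and $1$ in its interior. Both maps send this interval into its interior.

In the preceding proof, redefine *good* to mean (16) together with $\|x_k\|^2\in[c,C]$ for all $k$. Lemma A.3 holds along every convergent sequence of variances, hence uniformly on $[c,C]$. So for all $d$ above a threshold independent of $L$, each tilted step stays good with conditional probability at least $1/2$.

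Thus $\mathbb E\mathcal Z\ge4^{-L}$, and (17) gives $\mathbb P(\mathcal Z>0)\ge d^{-5L}$ for $d\ge C$. With probability at least $1-d^{-L}$, the standardized weights are within distance $5\sqrt{L\log d}$ of $\{\mathcal Z>0\}$. There are at least $2Ld^2$ weights, which gives the stated bound. ∎

### A.5 Proof of Theorem 3.1

**A uniform estimate.** The Jacobian of sublayer $k$ has the form

$$
I+W_k(A_kV_k+A_k'G_k)(I-u_ku_k^\top/d),
$$

with $A_k,A_k'$ diagonal. For gated blocks,

$$
A_k=\frac{D(u_k)}{\|x_k\|},\qquad A_k'=\frac{\tau_\ell^2\operatorname{diag}\big(\varphi'(\tau_\ell G_ku_k)\odot V_ku_k\big)}{\|x_k\|}.
$$

For attention and ReLU, $A_k'=0$ and the entries of $A_k$ lie in $[0,\tau_\ell/\|x_k\|]$. Put $\omega_k=\operatorname{tr}(A_k^2+A_k'^2)/(\nu_kd)$. The operator norm bounds give $\omega_k\le C\tau_\ell^2/\|x_k\|^2$ for all inputs. For attention, $\omega_k=\tau_\ell^2/\|x_k\|^2$.

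For deterministic diagonal matrices with entries in $[-K,K]$, let

$$
\tilde J=\prod_k\big(I+W_k(A_kV_k+A_k'G_k)\big).
$$

Independence gives $\frac1d\mathbb E\operatorname{tr}\tilde J^\top\tilde J=\prod_k(1+\omega_k)$. On the convex set of weights with bounded operator norms, $(\frac1d\operatorname{tr}\tilde J^\top\tilde J)^{1/2}$ is $O_{K,L}(1/d)$-Lipschitz in the standardized weights. A Lipschitz extension of it therefore deviates from its mean by any fixed amount with probability $e^{-\Omega(d^2)}$.

The diagonals have a sup-norm net of size $e^{O(d)}$ at any fixed accuracy. A union bound shows that, with high probability,

$$
\tfrac1d\operatorname{tr}\tilde J^\top\tilde J=\prod_k(1+\omega_k)+o(1)\tag{18}
$$

simultaneously for all such diagonals, including those that depend on the weights.

**Upper bounds.** Given an input with all variances at least $1/2$, form $\tilde J$ by setting to zero the diagonal entries of magnitude above $K$. Then $J-\tilde J$ has rank at most $CLd/K^2+2L$. By interlacing, a perturbation of rank $j$ changes $\Gamma_M$ by at most $Mj/d$. Since $K$ is arbitrary, (18) gives, uniformly over these inputs,

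$$
\Gamma_M(J)\le\prod_k\Big(1+\frac{C\tau_\ell^2}{\|x_k\|^2}\Big)+o(1).\tag{19}
$$

This proves the upper bound in item 1. Together with Theorem 2.2, it also proves item 3.

For a fixed input, the variances in layer $\ell$ are at least $1+H_{\ell-1}-o(1)$. Apply $1+Ct\le(1+t)^C$ in (19). The product telescopes, which proves item 2.

**Lower bound.** In both sublayers of layer $\ell$, take $\kappa=\frac12+\epsilon\tau_\ell^2$, with a small constant $\epsilon\le1/48$. This sequence is nonincreasing. Since $\mathbb E\mathsf D^2\le C\tau_\ell^2$, Lemma 2.3 gives $v_k\le C/\epsilon$.

For attention and $1\le w\le2$, we have $n(w)\ge\tau_\ell^2/12$ and $s(w)\ge\frac45\tau_\ell^2$. Equation (3) then gives

$$
T^{\rm A}_\kappa(1)\ge1+\tau_\ell^4/30,\qquad T^{\rm F}_\kappa(v)\ge v-C\epsilon\tau_\ell^4 .
$$

Fix $\epsilon$ small enough that the gain exceeds the loss. By monotonicity, $1\le v_k\le C$ for all $k$.

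Take an input constructed in the proof of Theorem 2.4 for this profile. By (16) and the amplification step, the fraction of its diagonal entries above $K$ is at most $Ce^{-cK}+o(1)$. For large $K$, no attention entry is removed. With $M=(CK)^{4L}$, every squared singular value of $\tilde J$ is at most $M$. So (18) and the rank bound give

$$
\Gamma_M(J)\ge\prod_{\ell\le L}(1+c\tau_\ell^2)-CL(CK)^{4L}e^{-cK}-o(1).
$$

For $K$ large, the right side is at least $e^{c'H_L}$. Since $\Gamma_M$ is nondecreasing in $M$, this completes the proof. ∎

## B Limitations

**Scope of the Model.** Our results concern Gaussian initialization and the first token position. They make no claim about trained weights or later positions. Apart from Theorem 2.5(b), the width tends to infinity at fixed depth.

**Normalization and Activations.** We use RMS normalization without a numerical stabilizer. With a stabilizer the origin is a fixed point, so an analogue of Theorem 2.2 must treat trajectories near it separately. Ungated GELU blocks are covered by neither argument.

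**Constructiveness.** The lower-bound constants in Theorem 2.2 come from compactness and are not explicit. Theorem 2.4 proves that escaping inputs exist, and leaves open whether gradient descent on the embedding finds them.
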